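# Gaussian Process Active Subspaces for Jump-Discontinuous Functions: The Exact Limit and a Nugget Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Active subspaces are often computed from a Gaussian process surrogate even when the simulator has jumps. Wycoff (2024) found the limit of an idealized version of this analysis, in which the surrogate is replaced by a local regression with access to the whole function. We determine the limit for the surrogate itself. Our theorem covers the Matérn posterior mean of any smoothness, fitted at $N$ random points in dimension $P\ge2$ to any bounded function of bounded variation. The nugget may have any order $o(N)$, and may be zero. We show that the idealized formula describes the surrogate exactly when the nugget lies above an explicit threshold. Otherwise a second term of the same order appears. It gives the limit full rank, and with unequal lengthscales it can make the estimated direction of even a single flat jump inconsistent. Multiplying the gradients of two independently fitted surrogates removes this term.

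## 1 Introduction

An expensive simulator is usually studied through a surrogate fitted to a limited number of runs. To learn which combinations of inputs matter, one can average the outer product of the surrogate's gradient and inspect the eigenvectors. This is the active subspace method (Constantine, 2015; Wycoff, Binois and Wild, 2021). The computation can be carried out when the simulator is discontinuous, as agent-based models are, but its target is then unclear.

Wycoff (2024) proposed a target. His main theorem replaces the surrogate's gradient by the slope of a population least squares fit over a small ball. After rescaling, the resulting matrix converges to an integral of the squared jump times the outer product of the normal to the discontinuity. That theorem involves neither a design nor a Gaussian process, and its connection to fitted surrogates rests on numerical evidence. To our knowledge, no limit theorem has been available for the matrix that is computed from the surrogate.

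This article makes the following contributions, all stated in Section 4.

1. We find the limit of the rescaled active subspace matrix of a Matérn surrogate on a random design, for every bounded function of bounded variation and in every nugget regime (Theorem 1).
2. We show that the limit contains a tangential term, absent from the idealized formula, unless $\tau_NN^{2m/P-1}\to\infty$ (Theorem 2 and Corollary 1). Here $\tau_N$ is the nugget and $m-P/2$ is the Matérn smoothness.
3. We show that a cross-fitted matrix recovers the idealized target in every regime, including exact interpolation (Corollary 2).
4. We show that, below the threshold, unequal lengthscales can make the usual estimate of a ridge direction inconsistent (Corollary 3).

Section 5 discusses what these results leave open.

## 2 Motivation

We first recall the idealized limit, and then give an example of an effect that it misses.

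### 2.1 The Idealized Limit

Let $\mu$ be a probability measure with density $\delta$ on an input space $\mathcal X\subset\mathbb R^P$. With $z$ uniform on the ball of radius $r$, put

$$\beta_r(x)=\mathbb E[zz^\top]^{-1}\mathbb E[zf(x+z)],\qquad \mathbf B^r_{f,\mu}=\int\beta_r\beta_r^\top\,d\mu .$$

Theorem 3 of Wycoff (2024) concerns a $C^1$ function plus finitely many constant jumps across $C^1$ surfaces that do not overlap substantially. It states that, for a dimensional constant $A_P$,

$$\lim_{r\to0}A_P\,r\,\mathbf B^r_{f,\mu}=\mathbf B_{f,\mu}:=\int_{J_f}[f]^2\,\nu\nu^\top\,\delta\,d\mathcal H^{P-1}.\tag{1}$$

Here $J_f$ is the jump set, $[f]$ the size of the jump, $\nu$ the unit normal and $\mathcal H^{P-1}$ surface measure.

### 2.2 Tangential Slopes from a Flat Jump

Take $f(x)=\mathbb 1_{[x_1>0]}$ in the plane, so that $\beta_r$ always points along the first axis. The plane interpolating $f$ at $(-h,0)$, $(h,0)$ and $(2h,h)$ has gradient $(1,-1)/(2h)$. Reflecting the design in the first axis gives $(1,1)/(2h)$. The slope along the jump is therefore as large as the slope across it, however small $h$ is. It cancels on average over the two designs, but its square does not. We shall see that a Gaussian process interpolant retains this effect in the limit.

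## 3 Background

We collect the facts that we use and describe the closest earlier work.

### 3.1 Gaussian Process Surrogates

For real $m>P/2$, the Matérn kernel of smoothness $m-P/2$ is

$$\Phi(x)=(2\pi)^{-P}\int e^{i\xi\cdot x}(1+|\xi|^2)^{-m}\,d\xi .$$

With prior mean zero and nugget $\tau\ge0$, the posterior mean given $f(X_1),\dots,f(X_N)$ minimizes

$$\|(1-\Delta)^{m/2}u\|_{L^2(\mathbb R^P)}^2+\tau^{-1}\sum_{i=1}^N\big(u(X_i)-f(X_i)\big)^2\tag{2}$$

over the Sobolev space $H^m(\mathbb R^P)$; see Kanagawa et al. (2018). When $\tau=0$, the second term is read as an interpolation constraint.

Much of the theory of such estimators concerns orders of approximation (Narcowich, Ward and Wendland, 2005; Wang and Jing, 2021). Under heavy smoothing they behave like convolutions whose bandwidth depends on the design density (Silverman, 1984). That principle anticipates our result for large nuggets, but it does not describe interpolation.

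### 3.2 Functions of Bounded Variation

An integrable function has bounded variation if its distributional gradient is a finite measure, written $Df=\nu|Df|$ with $|\nu|=1$. This class allows jumps that vary in size, overlap or have corners, and it allows infinitely many of them. For bounded $f$ of bounded variation on a bounded Lipschitz domain $\mathcal X$, we use the following facts from Ambrosio, Fusco and Pallara (2000, Proposition 3.21, Lemma 3.76 and Theorems 3.77–3.78).

* **(BV1)** The function $f$ has a bounded, compactly supported extension of bounded variation to $\mathbb R^P$ with $|Df|(\partial\mathcal X)=0$.
* **(BV2)** The measure $|Df|$ vanishes on $\mathcal H^{P-1}$-null sets. On $J_f$ it equals $[f]\,\mathcal H^{P-1}$, with $[f]>0$.
* **(BV3)** Set $[f]=0$ off $J_f$. For $|Df|$-almost every $x$, the functions $z\mapsto f(x+rz)$ converge in $L^1_{\rm loc}$ as $r\to0$ to a constant plus $[f](x)\mathbb 1_{[\nu(x)\cdot z>0]}$.

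The integral in (1), taken over the jumps inside $\mathcal X$, defines $\mathbf B_{f,\mu}$ for all such $f$.

Rescaled energies of mollifications and of finite differences of these functions are known to converge to jump integrals (Conti and De Lellis, 2007; Poliakovsky, 2007, 2017; Hashash and Poliakovsky, 2024). Their methods extend (1) to this class, and we do not count that extension as a contribution. A fitted surrogate differs from those smoothers because it is random and is not a convolution.

### 3.3 Random Designs

The closest probabilistic results concern the nearest-neighbor, or Poisson–Voronoi, approximation of a set. Its error is asymptotically proportional to the perimeter (Reitzner, Spodarev and Zaporozhets, 2012). Its surface area converges to that of the set times a universal correction factor (Yukich, 2015; Thäle and Yukich, 2016). A Voronoi cell is determined by nearby points, whereas a Gaussian process surrogate depends on every observation. Most of our proof goes into controlling this dependence in the presence of holes and clusters in the design.

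We borrow several devices:

* the two-point Poisson coupling of Penrose and Yukich (2003);
* conjugation by weights (Combes and Thomas, 1973), together with almost-diagonal estimates in the style of Frazier and Jawerth (1990);
* a local radius adapted to the design, as in Krieg and Sonnleitner (2020), made Lipschitz as in Gloria, Neukamm and Otto (2020);
* sample splitting to remove the bias of a quadratic functional (Bickel and Ritov, 1988; Newey and Robins, 2018).

For well-spaced points, localization of kernel interpolants was established by Hangelbroek, Narcowich and Ward (2010).

## 4 The Active Subspace of a Surrogate for a Discontinuous Function

All proofs appear in the Supplementary Material. Throughout, we assume the following.

* The dimension is $P\ge2$, and $\mathcal X$ is a bounded Lipschitz domain, such as the open unit cube.
* The simulator $f$ is a bounded Borel function of bounded variation on $\mathcal X$.
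* The density $\delta$ of $\mu$ is bounded and continuous on $\mathcal X$.
* The design points are independent, with a continuous density $\rho$ on $\mathcal X$ that is bounded above and away from zero.
* The nuggets $\tau_N\ge0$ are deterministic, and $\tau_N/N\to0$.

**Definition 1.** Let $\hat f_N$ minimize (2) with $\tau=\tau_N$, and let $\tilde f_N$ be the same surrogate on an independent design of size $N$. The *surrogate* and *cross-fitted* active subspace matrices are

$$\hat{\mathbf C}_N=\int\nabla\hat f_N\nabla\hat f_N^\top\,d\mu,\qquad 
\hat{\mathbf C}^\times_N=\frac12\int\big(\nabla\hat f_N\nabla\tilde f_N^\top+\nabla\tilde f_N\nabla\hat f_N^\top\big)\,d\mu .$$

**Definition 2.** The *effective nugget* and the *resolution* are

$$\theta_N=\tau_NN^{2m/P-1},\qquad r_N=N^{-1/P}(1+\theta_N)^{1/(2m)} .$$

If $\theta_N\to\theta\in[0,\infty]$, we set

$$\vartheta(x)=\theta\,\rho(x)^{2m/P-1},\qquad \lambda(x)=\rho(x)^{1/P}\Big(\frac{1+\theta}{1+\vartheta(x)}\Big)^{1/(2m)},$$

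with $\lambda=\rho^{1/(2m)}$ when $\theta=\infty$.

The resolution tends to zero and plays the role of $r$ in (1). The functions $\vartheta$ and $\lambda$ adjust for the local density of the design. For the uniform design on the unit cube, $\vartheta=\theta$ and $\lambda=1$. We can now state the main result.

**Theorem 1.** *There are continuous functions $a,b,c:[0,\infty]\to[0,\infty)$, depending only on $P$ and $m$, such that whenever $\theta_N\to\theta\in[0,\infty]$,*

$$r_N\hat{\mathbf C}_N\longrightarrow\int_{J_f}[f]^2\,\lambda\,\Big\{a(\vartheta)\,\nu\nu^\top+b(\vartheta)\,(\mathbf I-\nu\nu^\top)\Big\}\,\delta\,d\mathcal H^{P-1},\tag{3}$$

$$r_N\hat{\mathbf C}^\times_N\longrightarrow\int_{J_f}[f]^2\,\lambda\,c(\vartheta)\,\nu\nu^\top\,\delta\,d\mathcal H^{P-1}.\tag{4}$$

*Both limits hold in mean, and hence in probability.*

As in (1), the continuous part of $f$ leaves no trace in the limit. The coefficient $b$ measures the effect described in Section 2.2. The next theorem determines when it is present.

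**Theorem 2.** *We have $a(\theta)\ge c(\theta)>0$ for every $\theta\in[0,\infty]$, and $b(\theta)>0$ for every $\theta<\infty$. At infinity,*

$$b(\infty)=0,\qquad a(\infty)=c(\infty)=\frac{2m-1}{4m^2\sin(\pi/(2m))}.$$

Together, the two theorems give a necessary and sufficient condition for (1) to describe the surrogate.

**Corollary 1.** *Suppose that $\rho$ is constant and that $\mathbf B=\mathbf B_{f,\mu}$ is not a multiple of $\mathbf I$. Then*

$$\frac{\hat{\mathbf C}_N}{\operatorname{tr}\hat{\mathbf C}_N}\to\frac{\mathbf B}{\operatorname{tr}\mathbf B}\ \text{ in probability}\quad\Longleftrightarrow\quad \tau_NN^{2m/P-1}\to\infty .$$

*If $\theta_N\to\theta<\infty$, the limit is instead the positive definite matrix*

$$(1-s)\frac{\mathbf B}{\operatorname{tr}\mathbf B}+s\,\frac{\mathbf I}{P},\qquad s=\frac{P\,b(\vartheta)}{a(\vartheta)+(P-1)\,b(\vartheta)}>0 .$$

A fixed positive nugget lies above the threshold, and interpolation lies below it. An interpolant thus assigns a nonvanishing share of the total sensitivity even to inputs on which $f$ does not depend.

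For the remaining results we allow lengthscales. The kernel is $\Phi(\Lambda^{-1}x)$ for a fixed symmetric positive definite matrix $\Lambda$.

**Corollary 2.** *For every $\rho$ and $\Lambda$, and whenever $\theta_N\to\theta\in[0,\infty]$, the matrix $r_N\hat{\mathbf C}_N^\times$ converges in mean to a positive semidefinite matrix with the same range as $\mathbf B_{f,\mu}$. If $\rho$ is constant and $\Lambda=\mathbf I$, the limit is a positive multiple of $\mathbf B_{f,\mu}$.*

Cross-fitting therefore recovers the span of the jump normals without any tuning of the nugget. Without it, the eigenvectors themselves can be wrong.

**Corollary 3.** *Let $f(x)=\mathbb 1_{[\mathbf u^\top x>t]}$ with $|\mathbf u|=1$ and $\mathbf B_{f,\mu}\ne0$. Suppose that $\mathbf u$ is not an eigenvector of $\Lambda$ and that $\theta_N\to\theta<\infty$. Then there is $\alpha>0$ such that, with probability tending to one, every eigenvector of $\hat{\mathbf C}_N$ makes an angle of at least $\alpha$ with $\pm\mathbf u$. The leading eigenvector of $\hat{\mathbf C}^\times_N$ converges to $\mathbf u$ in probability, up to sign.*

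## 5 Discussion

**Summary:** We found the limit of the active subspace matrix of a Matérn surrogate fitted to a discontinuous function. It consists of the normal term identified by Wycoff (2024), reweighted by the design density, and a tangential term caused by the irregularity of the design.

**Conclusions:** When an interpolating surrogate is used on a simulator with jumps, the trailing eigenvalues need not reflect any variation of the simulator, and more data will not make them negligible. A nugget above the threshold removes the effect. So does fitting separate surrogates to the two halves of the runs and multiplying their gradients.

**Future Work:** We have no closed form for $a$, $b$ and $c$ at finite $\theta$. Continuity gives $a>b$ for large $\theta$, but we have not proved this for all $\theta$. It is the inequality needed for the limit in Corollary 1 to order its eigenvectors as $\mathbf B$ does. Our results also leave open rates of convergence, estimated hyperparameters, and product or Gaussian kernels.

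## References

Ambrosio, L., Fusco, N. and Pallara, D. (2000). *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press.

Bickel, P. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A* 50.

Combes, J.-M. and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34.

Constantine, P. (2015). *Active Subspaces*. SIAM.

Conti, S. and De Lellis, C. (2007). Sharp upper bounds for a variational problem with singular perturbation. *Math. Ann.* 338.

Dorronsoro, J. (1985). Mean oscillation and Besov spaces. *Canad. Math. Bull.* 28.

Frazier, M. and Jawerth, B. (1990). A discrete transform and decompositions of distribution spaces. *J. Funct. Anal.* 93.

Gloria, A., Neukamm, S. and Otto, F. (2020). A regularity theory for random elliptic operators. *Milan J. Math.* 88.

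Hangelbroek, T., Narcowich, F. and Ward, J. (2010). Kernel approximation on manifolds I: bounding the Lebesgue constant. *SIAM J. Math. Anal.* 42.

Hashash, P. and Poliakovsky, A. (2024). Approximations in Besov spaces and jump detection of Besov functions with bounded variation. arXiv:2403.00797.

Kanagawa, M., Hennig, P., Sejdinovic, D. and Sriperumbudur, B. (2018). Gaussian processes and kernel methods: a review on connections and equivalences. arXiv:1807.02582.

Krieg, D. and Sonnleitner, M. (2020). Random points are optimal for the approximation of Sobolev functions. arXiv:2009.11275.

Narcowich, F., Ward, J. and Wendland, H. (2005). Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting. *Math. Comp.* 74.

Newey, W. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Penrose, M. and Yukich, J. (2003). Weak laws of large numbers in geometric probability. *Ann. Appl. Probab.* 13.

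Poliakovsky, A. (2007). Upper bounds for singular perturbation problems involving gradient fields. *J. Eur. Math. Soc.* 9.

Poliakovsky, A. (2017). Jump detection in Besov spaces via a new BBM formula. Applications to Aviles–Giga type functionals. arXiv:1703.04208.

Reitzner, M., Spodarev, E. and Zaporozhets, D. (2012). Set reconstruction by Voronoi cells. arXiv:1111.4169.

Silverman, B. (1984). Spline smoothing: the equivalent variable kernel method. *Ann. Statist.* 12.

Thäle, C. and Yukich, J. (2016). Asymptotic theory for statistics of the Poisson–Voronoi approximation. arXiv:1503.08963.

Wang, W. and Jing, B.-Y. (2021). Convergence of Gaussian process regression: optimality, robustness, and relationship with kernel ridge regression. arXiv:2104.09778.

Wycoff, N. (2024). Surrogate active subspaces for jump-discontinuous functions. *AISTATS*. arXiv:2310.10907.

Wycoff, N., Binois, M. and Wild, S. (2021). Sequential learning of active subspaces. *J. Comput. Graph. Statist.* 30.

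Yukich, J. (2015). Surface order scaling in stochastic geometry. arXiv:1312.6595.

---

# Supplementary Material

Sections B and C bound the surrogate in mean square without logarithmic loss. Section D uses these bounds to discard very high and very low frequencies of $f$ and to shorten the lengthscale of the kernel. The resulting problem is local, and Section E finds its limit. Sections F and G prove Theorem 2 and the corollaries.

## A Rescaling

Extend $f$ by (BV1), and extend $\delta$ and $\rho$ by zero. Take $N$ so large that $r=r_N\le1$, and put

$$\Omega=\mathcal X/r,\quad z_i=X_i/r,\quad F=f(r\,\cdot),\quad n=Nr^P=(1+\theta_N)^{P/(2m)}\ge1,\quad M=\lfloor m\rfloor+1 .$$

Note that $m>1$ and that $H^m\subset C_0(\mathbb R^P)$. Positive constants $C$ and $\kappa$ may depend on $P,m,\mathcal X,\rho,\delta,f$. They never depend on $N$ or $\tau_N$, and any other dependence is shown by a subscript.

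For $0<\epsilon\le1$ let $\mathcal A_\epsilon(u,v)=\langle(\epsilon^2-\Delta)^mu,v\rangle$ and $\mathcal A_\epsilon(u)=\mathcal A_\epsilon(u,u)$. Let $V$ be a positive Borel measure, possibly with atoms of infinite mass, with the convention $0\cdot\infty=0$. Then $H^m\cap L^2(V)$ is a Hilbert space under

$$\|u\|_E^2=\mathcal A_\epsilon(u)+\int u^2\,dV .$$

Whenever $\mathcal J_\epsilon(u)=\mathcal A_\epsilon(u)+\int(u-g)^2dV$ is finite for some $u\in H^m$, it has a unique minimizer $u=S^V_\epsilon g$. This minimizer is linear in $g$, and for all $\zeta\in H^m\cap L^2(V)$,

$$\mathcal A_\epsilon(u,\zeta)+\int(u-g)\zeta\,dV=0,\qquad \mathcal J_\epsilon(u+\zeta)-\mathcal J_\epsilon(u)=\|\zeta\|_E^2.\tag{5}$$

Let $V_N$ place mass $(1+1/\theta_N)/n\in[1/n,\infty]$ at each $z_i$, and write $S_\epsilon=S_\epsilon^{V_N}$. Changing variables in (2) gives $\hat f_N(r\,\cdot)=S_rF$. Hence

$$r\hat{\mathbf C}_N=r^{P-1}\int_\Omega\nabla S_rF\,(\nabla S_rF)^\top\delta(rz)\,dz.\tag{6}$$

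## B A Deterministic Weighted Estimate

Fix $\epsilon\in(0,1]$ and a 1-Lipschitz function $R:\mathbb R^P\to[1,1/\epsilon]$. Put

$$t(x,y)=\frac{(R(x)+R(y)+|x-y|)^2}{R(x)R(y)}\ge4 .$$

**A cover adapted to $R$.** By Vitali's lemma there are balls $B_k=B(x_k,R_k/20)$, with $R_k=R(x_k)$, that cover $\mathbb R^P$ and for which the balls $\frac15B_k$ are disjoint. Write $t_{kl}=t(x_k,x_l)$. Call $k$ and $l$ neighbors if $4B_k$ meets $4B_l$. Neighbors have comparable radii and $t_{kl}\le C$, and each $k$ has boundedly many neighbors. Choose a partition of unity $\varphi_k\in C_c^\infty(2B_k)$ with $|\nabla^j\varphi_k|\le CR_k^{-j}$ for $j\le M$.

Let $|u|_{m,B}$ be the Sobolev seminorm of order $m$ on $B$, in Slobodeckij's form if $m$ is not an integer. Define

$$\|u\|_k^2=|u|_{m,3B_k}^2+R_k^{-2m}\|u\|_{L^2(3B_k)}^2,\qquad\|u\|_*^2=\sum_k\|u\|_k^2 .$$

Scaling the standard inequalities on the unit ball, and using $1\le R_k\le1/\epsilon$, gives

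$$\|\zeta u\|_k\le C\|u\|_k\max_{j\le M}R_k^j\|\nabla^j\zeta\|_{L^\infty(3B_k)},\qquad \mathcal A_\epsilon(\varphi_ku)\le C\|u\|_k^2,\tag{7}$$

$$\|u\|_{H^1(3B_k)}\le CR_k^m\|u\|_k,\qquad\|u\|_k\le C\|u\|_{H^M(3B_k)}.\tag{8}$$

For the last inequality, split the Slobodeckij integral at distance one. Bounded overlap gives

$$\|u\|_*^2\le C\Big(\mathcal A_\epsilon(u)+\int R^{-2m}u^2\Big).\tag{9}$$

**Off-diagonal decay.** Away from the origin, the kernel of $(\epsilon^2-\Delta)^m$ vanishes if $m$ is an integer. Otherwise it equals

$$\frac1{\Gamma(-m)}\int_0^\infty e^{-\epsilon^2s}(4\pi s)^{-P/2}e^{-|z|^2/(4s)}s^{-1-m}\,ds .$$

In both cases it is bounded by $C|z|^{-P-2m}$, uniformly in $\epsilon$. Also $\|\varphi_ku\|_{L^1}\le CR_k^{m+P/2}\|u\|_k$. Using these two bounds for non-neighbors, and (7) for neighbors, we get

$$|\mathcal A_\epsilon(\varphi_ku,\varphi_lv)|\le C\,t_{kl}^{-m-P/2}\|u\|_k\|v\|_l.\tag{10}$$

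Since $m>P/2$ and the balls $\frac15B_l$ are disjoint,

$$\sum_lt_{kl}^{-m}R_l^{P/2}\le R_k^m\sum_l\frac{R_l^P}{(R_k+R_l+|x_k-x_l|)^{m+P/2}}\le CR_k^m\int\frac{dy}{(R_k+|y|)^{m+P/2}}\le CR_k^{P/2}.$$

By Schur's test, the matrix $(t_{kl}^{-m})$ is bounded on $\ell^2$. Consequently, for any index set $I$, the series $\sum_{k\in I}\varphi_ku$ converges in $H^m$, and

$$\mathcal A_\epsilon\Big(\sum_{k\in I}\varphi_ku\Big)\le C\sum_{k\in I}\|u\|_k^2.\tag{11}$$

**Weights.** Call a positive continuous function $w$ *$\gamma$-admissible* if $w$ and $1/w$ are bounded and

$$w(y)\le\big(1+\gamma\,t(x,y)^{P/2}\big)\,w(x)\quad\text{for all }x,y.\tag{12}$$

Inequality (12) is preserved by sums, suprema, minima and positive multiples. For $\gamma\le1$ and any nonempty set $A$, it holds for $(R+\operatorname{dist}(\cdot,A))^\gamma$. Indeed, the ratio of the values of this function at $y$ and $x$ is at most

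$$(1+2|x-y|/R(x))^\gamma\le t(x,y)^\gamma\le1+\gamma\, t(x,y).$$

**Lemma 1.** *Suppose that*

$$\int R^{-2m}u^2\le C_0\|u\|_E^2\quad\text{for all }u\in H^m\cap L^2(V).\tag{13}$$

*There are $\gamma\in(0,1]$ and $C$, depending only on $P,m,C_0$, with the following property. If $w$ is $\gamma$-admissible, $v\in H^M$ and $g-v\in L^2(V)$, then*

$$\sum_kw(x_k)^2\|S^V_\epsilon g\|_k^2\le C\sum_{j\le M}\int w^2|\nabla^jv|^2+C\int w^2(g-v)^2\,dV .$$

*Proof.* Put $w_k=w(x_k)$ and $\bar w=\sum_kw_k\varphi_k$. By (12), $|w_l/w_k-1|\le\gamma t_{kl}^{P/2}$. For small $\gamma$, it follows that on $3B_k$ the derivatives of order $j\le M$ of $\bar w/w_k-1$ and $w_k/\bar w-1$ are bounded by $C\gamma R_k^{-j}$. Moreover $w$, $\bar w$ and $w_k$ are comparable there.

For $u_1,u_2\in H^m$ we have

$$\mathcal A_\epsilon(\varphi_k\bar w^{-1}u_1,\varphi_l\bar wu_2)=\frac{w_l}{w_k}\,\mathcal A_\epsilon\Big(\varphi_k\frac{w_k}{\bar w}u_1,\ \varphi_l\frac{\bar w}{w_l}u_2\Big).$$

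By (7) and (10), this differs from $\mathcal A_\epsilon(\varphi_ku_1,\varphi_lu_2)$ by at most $C\gamma t_{kl}^{-m}\|u_1\|_k\|u_2\|_l$. Summing over $k$ and $l$ gives

$$|\mathcal A_\epsilon(\bar w^{-1}u_1,\bar wu_2)-\mathcal A_\epsilon(u_1,u_2)|\le C\gamma\|u_1\|_*\|u_2\|_*.\tag{14}$$

Let $u=S_\epsilon^Vg$ and $y=\bar w(u-v)$. Taking $\zeta=\bar wy$ in (5) gives

$$\mathcal A_\epsilon(\bar w^{-1}y,\bar wy)+\int y^2dV=-\mathcal A_\epsilon(v,\bar wy)+\int\bar w(g-v)y\,dV .$$

By (9) and (13), $\|y\|_*\le C\|y\|_E$. So by (14) the left side is at least $\frac12\|y\|_E^2$ when $\gamma$ is small. By (11), and (14) with $u_1=\bar wv$, the right side is at most

$$C\big(\|\bar wv\|_*+\|\bar w(g-v)\|_{L^2(V)}\big)\|y\|_E .$$

This bounds $\|y\|_*$, and hence $\|\bar wu\|_*$, by a constant times the expression in parentheses. The claim follows from (7) and (8). ∎

## C Stability on a Random Design

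### C.1 The Local Radius

By Markov's inequality for polynomials, there is an integer $K$ with the following property. If a cube $Q$ is cut into $K^P$ equal subcubes and $q$ has degree less than $M$, then $|q|\ge\frac12\|q\|_{L^\infty(Q)}$ throughout one of the subcubes.

Put $\kappa_0=\inf_{\mathcal X}\rho/(4K^P)$. Call a dyadic cube $Q\subset\Omega$ of side $\ell_Q\ge1$ *sparse* if one of its $K^P$ subcubes contains fewer than $\kappa_0n\ell_Q^P$ design points.

Since $\mathcal X$ is Lipschitz, there are constants $\kappa_1\le1\le C_1$ such that $\Omega\cap B(x,C_1\ell)$ contains a dyadic cube of side $\ell$ whenever $\ell\le\kappa_1/r$ is a power of two and $\operatorname{dist}(x,\Omega)\le\ell$. Define

$$R_0(x)=\min\Big\{\frac1r,\ \max\Big\{1,\ \operatorname{dist}(x,\Omega),\ \max_{Q\text{ sparse}}\Big(\ell_Q-\frac{\operatorname{dist}(x,Q)}{2C_1}\Big)\Big\}\Big\}.$$

This function is 1-Lipschitz. Deleting design points, with $n$ and $r$ held fixed, can only increase it. For each $N$ there are finitely many possibilities for $R_0$, so the associated covers raise no question of measurability.

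**Lemma 2.**

*(i) For $r\le\epsilon\le1$, inequality (13) holds with $V=V_N$, $R=\min(R_0,1/\epsilon)$ and a deterministic constant $C_0$.*

*(ii) If $R_0$ is computed from a specified set of at least $N/2$ of the design points, then $\mathbb P(R_0(x)>T)\le Ce^{-\kappa T^P}$ for $x\in\Omega$ and $T\ge1$.*

*Proof.* (i) Since $R^{-2m}\le R_0^{-2m}+\epsilon^{2m}$, it suffices to treat $\epsilon=r$. Given $x$, let $\ell$ be the power of two in $(2R_0(x),4R_0(x)]$. If $\ell>\kappa_1/r$, then $R_0(x)^{-2m}\le Cr^{2m}$, so these points contribute at most $C\mathcal A_r(u)$.

Otherwise $\Omega\cap B(x,C_1\ell)$ contains a dyadic cube $Q$ of side $\ell$. It is not sparse, since that would force $R_0(x)\ge\ell/2$. Let

$$\operatorname{osc}(x,\ell)=\min_{\deg q<M}\|u-q\|_{L^\infty(B(x,C_1\ell))}.$$

A minimizing polynomial satisfies $|q(x)|\le C\|q\|_{L^\infty(Q)}$. Averaging $q^2$ over the design points of a subcube on which $|q|\ge\frac12\|q\|_{L^\infty(Q)}$ gives

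$$u(x)^2\le C\operatorname{osc}(x,\ell)^2+\frac{C}{n\ell^P}\sum_{|z_i-x|\le C_1\ell}u(z_i)^2 .$$

Multiply the right side by $\ell^{-2m}$, integrate it over all $x\in\mathbb R^P$, and sum over all powers of two $\ell\ge1$. The second term yields at most $Cn^{-1}\sum_iu(z_i)^2\le C\int u^2dV_N$.

The first term is bounded by an estimate of the type in Dorronsoro (1985). Fix $s\in(P/2,m)$. Then

$$\int\operatorname{osc}(x,\ell)^2dx\le C\int\min(|\ell\xi|^{2s},|\ell\xi|^{2M})\,|\hat u(\xi)|^2d\xi .$$

To prove this, scale to $\ell=1$ and split $u$ at frequency one. Apply the local embedding $H^s\subset L^\infty$ to the high frequencies. For the low frequencies $u_0$, the Bramble–Hilbert lemma bounds the oscillation by $C\|\nabla^Mu_0\|_{L^2(B(x,C_1))}$. Because $s<m<M$, the sum over $\ell$ with weights $\ell^{-2m}$ is at most $C\int|\xi|^{2m}|\hat u|^2\le C\mathcal A_r(u)$.

(ii) If $R_0(x)>T$, there is a sparse cube of some side $\ell>T$ within distance $2C_1\ell$ of $x$. There are boundedly many candidates for each $\ell$. Each subcube has expected count at least $2\kappa_0n\ell^P$. By Chernoff's bound, a candidate is sparse with probability at most $K^Pe^{-\kappa_0\ell^P/4}$. Now sum over $\ell$. ∎

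In the rest of Sections C and D, we take $R=\min(R_0,1/\epsilon)$, and $\gamma$ is the constant supplied by Lemmas 1 and 2. Define

$$w(x)=1+\sup_{y\in\Omega}\frac{R_0(y)^{2m+1}}{(R(x)+|x-y|)^\gamma}\ \le\ W(x)=1+\sup_{y\in\Omega}\frac{R_0(y)^{2m+1}}{(1+|x-y|)^\gamma}.$$

The weight $w$ is $\gamma$-admissible, and $w\ge R_0^{2m}$ on $\Omega$.

Let $W^{(j)}\ge W$ denote $W$ computed after deleting $j$ specified design points. We claim that

$$\mathbb E\,W^{(j)}(x)^2\le C2^j\quad\text{for all }x\in\mathbb R^P.\tag{15}$$

For $j\le N/2$, raise the supremum to a power exceeding $\max(2,P/\gamma)$, bound it by a sum over the unit cubes meeting $\Omega$, and apply Lemma 2(ii). For $j>N/2$, use $W^{(j)}\le2r^{-2m-1}$ and $r^{-P}\le N<2j$.

### C.2 Rough Data

**Lemma 3.** *For $r\le\epsilon\le1$ and deterministic $g\in H^{1/4}(\mathbb R^P)$,*

$$\mathbb E\sum_kw(x_k)^2\|S_\epsilon g\|_k^2\le C\|g\|_{H^{1/4}}^2 .$$

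*Proof.* If $\theta_N\ge1$, apply Lemma 1 with $v=0$. Deleting $z_1$ and using (15), we obtain

$$\mathbb E\int w^2g^2dV_N\le\frac{2N}{n}\,\mathbb E\big[W^{(1)}(z_1)^2g(z_1)^2\big]\le C\|g\|_{L^2}^2 .$$

Suppose now that $\theta_N<1$, so that $n\le2$. Cover $\mathbb R^P$ by a lattice of balls $U$, with centers $y_U$ and a small radius $d$ chosen below. Let $(\chi_U)$ be a subordinate partition of unity. We will construct polynomials $q_U$ that interpolate $g$ at the design points in $U$ and depend only on those points, with $q_U=0$ if there are none. Then $v=\sum_U\chi_Uq_U$ interpolates $g$, so Lemma 1 bounds the sum in the statement by

$$C_d\sum_UW(y_U)^2\|q_U\|_{C^M(U)}^2 .$$

For each $U$, sum over the possible sets of indices of the points in $U$, and delete these points from $W$. Independence, (15) and $Nr^P\le2$ give

$$\mathbb E\big[W(y_U)^2\|q_U\|^2_{C^M(U)}\big]\le C_d\sum_{j\ge1}\frac{(Cd^P)^j}{j!}I_j,\qquad I_j=\int_{\mathbb B^j}\|q\|_{C^M(\mathbb B)}^2\,dy_1\cdots dy_j.\tag{16}$$

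Here $\mathbb B$ is the unit ball, and $q$ interpolates $g_U=g(y_U+d\,\cdot)$ at $y_1,\dots,y_j$.

*The case $P\ge3$.* Take

$$q(y)=\sum_ig_U(y_i)\prod_{l\ne i}\frac{(y-y_l)\cdot(y_i-y_l)}{|y_i-y_l|^2}.$$

Then $\|q\|_{C^M}^2\le C^j\sum_ig_U(y_i)^2\prod_{l\ne i}|y_i-y_l|^{-2}$. Since $|y|^{-2}$ is locally integrable, $I_j\le C^j\|g_U\|^2_{L^2(\mathbb B)}$. Take $d=1$ and sum (16) over $U$.

*The case $P=2$.* Identify the plane with $\mathbb C$, and take a minimum spanning tree of $y_1,\dots,y_j$. Removing an edge $\{y_i,y_{i'}\}$ of length $s$ leaves two components at distance $s$ from each other. Let $A$ be the component that does not contain $y_1$. On the points, $g_U$ equals $g_U(y_1)$ plus the sum over edges of $\pm(g_U(y_i)-g_U(y_{i'}))\mathbb 1_A$. It therefore suffices to interpolate each $\mathbb 1_A$.

Let $\mathcal C$ be the boundary of the $s/2$-neighborhood of $A$, and let $\varpi(y)=\prod_l(y-y_l)$. Hermite's formula

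$$q_A(y)=\operatorname{Re}\frac1{2\pi \mathrm i}\oint_{\mathcal C}\frac{\varpi(\zeta)-\varpi(y)}{(\zeta-y)\,\varpi(\zeta)}\,d\zeta$$

defines a polynomial with $q_A(y_l)=\mathbb 1_A(y_l)$. The contour has length at most $\pi js$. Each $\zeta\in\mathcal C$ is at distance $s/2$ from some $y_k$ and at distance at least $s/2$ from every $y_l$. Hence $|\zeta-y_l|\ge(s+|y_k-y_l|)/4$ for all $l$, and

$$\|q_A\|_{C^M(\mathbb B)}^2\le C^js^2\sum_{k=1}^j\prod_{l=1}^j(s+|y_k-y_l|)^{-2}.$$

Integrate this bound over the $j-2$ points other than $y_i$ and $y_{i'}$, using

$$\int_{\mathbb B}(s+|y-y'|)^{-2}dy\le2\pi\log(8/s)\qquad(y'\in\mathbb B).$$

If $k\in\{i,i'\}$, bound each of the factors $l=i,i'$ by $s^{-2}$. Otherwise bound each of the factors $l=k,i$ by $s^{-2}$ and integrate over $y_k$ last. In both cases the result is at most $C^js^{-2}\log^j(8/s)$. Summing over the possible edges gives

$$I_j\le C^j\|g_U\|_{L^2(\mathbb B)}^2+C^j\iint_{\mathbb B\times\mathbb B}\frac{|g_U(y)-g_U(y')|^2}{|y-y'|^2}\log^j\frac8{|y-y'|}\,dy\,dy' .$$

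Finally, $\sum_j(Cd^2\log(8/s))^j/j!\le(8/s)^{Cd^2}\le(8/s)^{1/2}$ if $d$ is a small enough constant. So (16) is at most $C\|g\|^2_{H^{1/4}(U)}$, and we sum over $U$. ∎

### C.3 Two Comparisons

Put $[\![u]\!]^2=\int_\Omega R_0^{2m}(u^2+|\nabla u|^2)$. Recall that $w\ge1$ everywhere and $w\ge R_0^{2m}$ on $\Omega$. So Lemma 3, (8) and (11) give

$$\mathbb E\,\mathcal A_\epsilon(S_\epsilon g)+\mathbb E\|S_\epsilon g\|_{H^1(\Omega)}^2+\mathbb E[\![S_\epsilon g]\!]^2\le C\|g\|_{H^{1/4}}^2\qquad(r\le\epsilon\le1).\tag{17}$$

In the rest of this subsection, $\|\cdot\|_E$ and the cover refer to $\epsilon=r$ and $V=V_N$. By (8), (9) and Lemma 2, $\int R_0^{-2m}(u^2+|\nabla u|^2)\le C\|u\|_E^2$. The Cauchy–Schwarz inequality then gives

$$\|u\|_{H^1(\Omega)}^2\le C\|u\|_E\,[\![u]\!].\tag{18}$$

**Lemma 4.** *Let $g\in H^M$ be deterministic.*

*(i) We have $\mathbb E\|S_rg-g\|_{H^1(\Omega)}^2\le C\mathcal A_r(g)^{1/2}\|g\|_{H^1}$.*

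*(ii) If $\operatorname{dist}(\operatorname{supp}g,\Omega^c)\ge d/r$ with $0<d\le1$, and $r\le\epsilon\le1$, then*

$$\mathbb E\|S_rg-S_\epsilon g\|_{H^1(\Omega)}^2\le C\big(\epsilon+(r/d)^\gamma\big)\|g\|_{H^M}^2 .$$

*Proof.* (i) By (5), $\|S_rg-g\|_E^2\le\mathcal J_r(g)=\mathcal A_r(g)$. By (17) and Lemma 2(ii), $\mathbb E[\![S_rg-g]\!]^2\le C\|g\|_{H^1}^2$. Now apply (18).

(ii) Let $u=S_rg$ and $I=\{k:2B_k\cap\Omega\ne\emptyset\}$. Put $\tilde u=\sum_{k\in I}\varphi_ku$, so that $\tilde u=u$ on $\Omega$. Since $\mathcal J_r\le\mathcal J_\epsilon$, identity (5) gives

$$\|S_\epsilon g-u\|_E^2=\mathcal J_r(S_\epsilon g)-\mathcal J_r(u)\le\mathcal J_\epsilon(\tilde u)-\mathcal J_r(u)=\big(\mathcal A_\epsilon(\tilde u)-\mathcal A_r(\tilde u)\big)+\mathcal A_r(u-\tilde u).$$

Comparing symbols and using (11), the first term is at most

$$C\epsilon^2\|\tilde u\|_{H^m}^2\le C\epsilon^2\sum_{k\in I}R_k^{2m}\|u\|_k^2 .$$

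By Lemma 3, its mean is at most $C\epsilon^2\|g\|_{H^M}^2$.

The second term is at most $C\sum_{k\notin I}\|u\|_k^2$. Apply Lemma 1 with $v=g$ and the admissible weight

$$\min\big\{1,\ (r/d)\big(R_0+\operatorname{dist}(\cdot,\operatorname{supp}g)\big)\big\}^\gamma .$$

This weight equals one off $\Omega$ and is at most $(rR_0/d)^\gamma$ on $\operatorname{supp}g$. By Lemma 2(ii), the second term therefore has mean at most $C(r/d)^{2\gamma}\|g\|_{H^M}^2$. Conclude with (17) and (18). ∎

## D Reduction to a Local Problem

Fix a smooth radial probability density $\phi$ supported in the unit ball, and let $\phi_s=s^{-P}\phi(\cdot/s)$. For a triple $p=(\eta,L,\epsilon)$ with $0<\eta\le1\le L$ and $0<\epsilon\le1$, set

$$\psi=\phi_\eta-\phi_L,\qquad g=F*\psi,\qquad\operatorname{err}(p)=\eta^{1/2}+L^{-1}+L^{1-m}+\epsilon L\eta^{-2M}.$$

Since $m>1$, $\operatorname{err}(p)$ can be made arbitrarily small. We have $\psi=\operatorname{div}\Psi$ for the smooth, compactly supported field $\Psi(z)=z\int_\eta^L\phi_s(z)\,ds/s$. Therefore

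$$g(z)=r^{1-P}\int\nu(x)\cdot\Psi(z-x/r)\,d|Df|(x).\tag{19}$$

**Lemma 5.** *We have*

$$\mathbb E\|S_rF-F\|_{L^2(\Omega)}^2+\mathbb E\|\nabla S_rF\|_{L^2(\Omega)}^2\le Cr^{1-P},\tag{20}$$

$$\limsup_{N\to\infty}\ r^{P-1}\,\mathbb E\|\nabla S_rF-\nabla S_\epsilon g\|_{L^2(\Omega)}^2\le C\operatorname{err}(p).\tag{21}$$

*Proof.* For every $z$,

$$\|F(\cdot+z)-F\|_{L^2}^2\le2\|F\|_\infty|z|\,|DF|(\mathbb R^P)\le C|z|r^{1-P}.$$

Averaging over $|z|\le s$ and using Plancherel's theorem gives

$$\int\min(1,s|\xi|)^2|\hat F(\xi)|^2d\xi\le Csr^{1-P}\qquad(s>0).\tag{22}$$

We treat the three terms of $F=(F-F*\phi_\eta)+F*\phi_L+g$ in turn.

*High frequencies.* Apply (22) on $\{|\xi|\le1/\eta\}$ and on each dyadic shell outside it. This gives $\|F-F*\phi_\eta\|_{H^{1/4}}^2\le C\eta^{1/2}r^{1-P}$. By (17), the same bound holds for $\mathbb E\|S_r(F-F*\phi_\eta)\|_{H^1(\Omega)}^2$.

*Low frequencies.* Assume $L\le1/r$. Write $F*\phi_L$ as the sum of the functions $g_s=F*(\phi_s-\phi_{2s})$, for $s=L,2L,\dots$ below $1/r$, and a last term $g_s=F*\phi_s$ with $1/r\le s<2/r$. Every term satisfies

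$$\|g_s\|_{H^1}^2\le Csr^{1-P},\qquad\mathcal A_r(g_s)\le Cs^{1-2m}r^{1-P}.$$

This follows from (22), or from $\|F\|_{L^2}^2\le Cr^{-P}$ for the last term. Lemma 4(i) gives $\mathbb E\|S_rg_s-g_s\|_{H^1(\Omega)}^2\le Cs^{1-m}r^{1-P}$. The square roots of these bounds form a convergent geometric series, so

$$\mathbb E\|S_r(F*\phi_L)-F*\phi_L\|_{H^1(\Omega)}^2\le CL^{1-m}r^{1-P}.$$

Also $\|\nabla(F*\phi_L)\|_{L^2}^2\le CL^{-1}r^{1-P}$ by (22). Taking $\eta=L=1$, so that $g=0$, proves (20).

*Middle frequencies.* By (22), $\|g\|_{H^M}^2\le CL\eta^{-2M}r^{1-P}$. For small $d>0$, choose smooth functions $\chi_1,\chi_2$ with values in $[0,1]$ and $\chi_1+\chi_2=1$ on $\mathcal X$. We take $\chi_1$ supported at distance at least $d$ from $\mathcal X^c$, and $\chi_2$ supported within $2d$ of $\partial\mathcal X$. Put $g^{(i)}=\chi_i(r\,\cdot)g$, so that $g=g^{(1)}+g^{(2)}$ at the design points. Lemma 4(ii) gives

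$$\limsup_N r^{P-1}\mathbb E\|S_rg^{(1)}-S_\epsilon g^{(1)}\|_{H^1(\Omega)}^2\le C\epsilon L\eta^{-2M}.$$

For $j\le M$ we have $|\nabla^jg|\le C_p$. By (19) we also have $|\nabla^jg(z)|\le C_pr^{1-P}|Df|(B(rz,rL))$. Multiplying these two bounds and integrating gives

$$\limsup_N r^{P-1}\|g^{(2)}\|_{H^M}^2\le C_p\,|Df|\{x:\operatorname{dist}(x,\partial\mathcal X)\le3d\}.$$

The right side tends to zero with $d$, by (BV1). Apply (17) to $S_rg^{(2)}$ and $S_\epsilon g^{(2)}$, and let $d\to0$. Together with the other two parts, this proves (21). ∎

## E Proof of Theorem 1

### E.1 Locality and Continuity

Fix $p$, and abbreviate $S^V=S^V_\epsilon$. Put

$$\|h\|_{j,\sigma}^2=\sum_{i\le j}\int(1+|z|)^{2\sigma}|\nabla^ih|^2\,dz .$$

Let $\mathcal W$ be the space with norm $\|\cdot\|_{M,-3P/4}$. It contains every function whose derivatives of order at most $M$ are bounded, and $C_c^\infty$ is dense in it. Write $V_j\to V$ if $\int\zeta\,dV_j\to\int\zeta\,dV$ in $[0,\infty]$ for every nonnegative $\zeta\in C_c(\mathbb R^P)$.

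**Lemma 6.**

*(i) For every $V$, every $h\in H^M$ and $|\sigma|\le P$, we have $\|S^Vh\|_{1,\sigma}\le C_\epsilon\|h\|_{M,\sigma}$. In particular, $S^V$ extends by continuity to $\mathcal W$.*

*(ii) If $V_j\to V$ and $h_j\to h$ in $\mathcal W$, then $S^{V_j}h_j\to S^Vh$ in $H^1_{\rm loc}$.*

*Proof.* (i) Take $R\equiv1/\epsilon$, so that (13) holds with $C_0=1$, and let $\gamma$ be the corresponding constant of Lemma 1. The weight $(1+\gamma\epsilon|z|)^\sigma$ satisfies (12), because convexity gives

$$(1+\gamma\epsilon|x-y|)^P\le1+\gamma(1+\epsilon|x-y|)^P\le1+\gamma\, t(x,y)^{P/2}.$$

Truncate this weight above and below, apply Lemma 1 with $v=h$, use (8), and remove the truncation.

(ii) By (i) and density, we may assume that $h_j=h\in C_c^\infty$. The function $e_j=S^{V_j}h-h$ minimizes $\mathcal I_j(e)=\mathcal A_\epsilon(e+h)+\int e^2dV_j$. Define $\mathcal I$ in the same way from $V$, and let $e^*$ be its minimizer.

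Since $\mathcal I_j(e_j)\le\mathcal A_\epsilon(h)$, the $e_j$ are bounded in $H^m$. Let $e$ be a weak limit along a subsequence. The convergence also holds locally uniformly and in $H^1_{\rm loc}$. For a cutoff $0\le\chi\le1$ in $C_c^\infty$ and $s>0$, we eventually have $e_j^2\ge\chi(|e|-s)_+^2$. Hence $\liminf\int e_j^2dV_j\ge\int e^2dV$, and

$$\mathcal I(e)\le\liminf_j\mathcal I_j(e_j)\le\lim_j\mathcal I_j(\chi e^*)=\mathcal I(\chi e^*).$$

Dilating $\chi$ so that it tends to one gives $\mathcal I(e)\le\mathcal I(e^*)$. Thus $e=e^*$. ∎

For $h\in C_c^\infty$ and $G\in\mathcal W$, define

$$\mathbf T(V,V';h,G)=\int\nabla S^Vh\,(\nabla S^{V'}G)^\top dz .$$

By Lemma 6(i), for all $V$, $V'$ and $s\ge0$,

$$\int_{|z|\ge s}|\nabla S^Vh|\,|\nabla S^{V'}G|\,dz\le C_\epsilon(1+s)^{-P/4}\|h\|_{M,P}\|G\|_{M,-3P/4}.\tag{23}$$

### E.2 The Limit for Fixed $p$

Let $\mathbf Y_{N,p}$ be the right side of (6) with $S_rF$ replaced by $S_\epsilon g$. Let $V_{N,x}$ be $V_N$ translated by $-x/r$, and let $g_{N,x}=f(x+r\,\cdot)*\psi$. The operator $S_\epsilon$ is linear in finitely many function values, so we may insert (19) into the first factor. This gives $\mathbf Y_{N,p}=\int\Xi_N(x)\,d|Df|(x)$, where

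$$\Xi_N(x)=\int\nabla S^{V_{N,x}}\big(\nu(x)\cdot\Psi\big)\,\big(\nabla S^{V_{N,x}}g_{N,x}\big)^\top\delta(x+rz)\,dz .$$

By (23), $|\Xi_N(x)|\le C_p$ for all $x$, and $\Xi_N(x)\to0$ for $x\notin\overline{\mathcal X}$. The boundary of $\mathcal X$ is $|Df|$-null, so only points of $\mathcal X$ matter.

Put $G_\nu=\mathbb 1_{[\nu\cdot z>0]}*\psi$. Since $\int\psi=0$, (BV3) and dominated convergence show that $g_{N,x}\to[f](x)G_{\nu(x)}$ in $\mathcal W$ for $|Df|$-almost every $x$.

We next identify the limit of $V_{N,x}$. For $\theta<\infty$, put $n_\theta=(1+\theta)^{P/(2m)}$. For $\varrho>0$, let $V^{\theta,\varrho}$ place mass $(1+1/\theta)/n_\theta$ at each point of a Poisson process of intensity $n_\theta\varrho$. Let $V^{\infty,\varrho}$ be $\varrho$ times Lebesgue measure. Fix distinct $x,x'\in\mathcal X$, and let $V_x$ and $V_{x'}$ be independent, with the laws of $V^{\theta,\rho(x)}$ and $V^{\theta,\rho(x')}$.

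* Suppose $\theta<\infty$. The two translated designs, restricted to a fixed ball, converge jointly in total variation to the two Poisson processes. This follows from the Poisson limit of the multinomial distribution and the continuity of $\rho$. We can therefore couple them to those processes so that they agree, with probability tending to one, on balls whose radii tend to infinity. The masses converge in $(0,\infty]$.
* Suppose $\theta=\infty$. For $\zeta\in C_c$, the integral $\int\zeta\,dV_{N,x}$ has mean tending to $\rho(x)\int\zeta$ and variance $O(1/n)$, which tends to zero. The same holds at $x'$. We apply this to a countable family of test functions that determines vague convergence.

In both cases, every subsequence has a further subsequence along which $V_{N,x}\to V_x$ and $V_{N,x'}\to V_{x'}$ almost surely.

The diagonal is null for $|Df|\otimes|Df|$, by (BV2) and $P\ge2$. So Lemma 6(ii) and (23) show that, for almost every pair $(x,x')$, the matrices $\Xi_N(x)$ and $\Xi_N(x')$ converge jointly in distribution to independent limits. The limit at $x$ is

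$$[f](x)\,\delta(x)\,\mathbf T(V_x,V_x;\nu\cdot\Psi,G_\nu).$$

By dominated convergence, $\mathbb E\mathbf Y_{N,p}$ converges and the variance of each entry tends to zero. Using (BV2), we conclude that in mean square

$$\mathbf Y_{N,p}\to\mathbf Y_p=\int_{J_f}[f]^2\,\mathbb E\,\mathbf T(V_x,V_x;\nu\cdot\Psi,G_\nu)\,\delta\,d\mathcal H^{P-1}.\tag{24}$$

The same argument applies to two independent designs. It gives (24) with the second $V_x$ replaced by an independent copy.

### E.3 Symmetry and Scaling

Let $V$ and $V'$ be independent copies of $V^{\theta,1}$. Their law is invariant under rigid motions, the solution operators commute with these motions, and $\phi$ is radial. Hence there are scalars, independent of $\nu$, such that

$$\mathbb E\,\mathbf T(V,V;\nu\cdot\Psi,G_\nu)=a_p(\theta)\,\nu\nu^\top+b_p(\theta)(\mathbf I-\nu\nu^\top),\qquad
\mathbb E\,\mathbf T(V,V';\nu\cdot\Psi,G_\nu)=c_p(\theta)\,\nu\nu^\top.\tag{25}$$

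The second matrix has no tangential part because the expectation factorizes and $\mathbb E S^{V'}G_\nu$ depends only on $\nu\cdot z$.

For a general density, change variables by $z\mapsto\lambda z$ with $\lambda=\lambda(x)$. We have $\mathcal A_\epsilon(u(\lambda\,\cdot))=\lambda^{2m-P}\mathcal A_{\epsilon/\lambda}(u)$. For $\theta<\infty$, Definition 2 gives

$$n_\theta\,\rho\,\lambda^{-P}=n_\vartheta,\qquad \lambda^{P-2m}\,\frac{1+1/\theta}{n_\theta}=\frac{1+1/\vartheta}{n_\vartheta}.$$

For $\theta=\infty$ it gives $\lambda^{-2m}\rho=1$. So in every case, $\lambda^{P-2m}$ times the image of $V_x$ has the law of $V^{\vartheta(x),1}$.

Put $p_\lambda=(\lambda\eta,\lambda L,\epsilon/\lambda)$. With the dependence on the triple shown as a superscript, we have $G^p_\nu=G^{p_\lambda}_\nu(\lambda\,\cdot)$ and $\Psi^p=\lambda^{P-1}\Psi^{p_\lambda}(\lambda\,\cdot)$. The expectation in (24) therefore equals

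$$\lambda\big\{a_{p_\lambda}(\vartheta)\,\nu\nu^\top+b_{p_\lambda}(\vartheta)(\mathbf I-\nu\nu^\top)\big\}.\tag{26}$$

Its cross-fitted counterpart is $\lambda c_{p_\lambda}(\vartheta)\nu\nu^\top$. The number $\lambda$ lies between $\rho^{1/P}$ and $\rho^{1/(2m)}$. Thus $p_\lambda$ is a permitted triple when $\operatorname{err}(p)$ is small, and $\operatorname{err}(p_\lambda)\le C\operatorname{err}(p)$ uniformly in $x$.

### E.4 Removing the Regularization

By Lemma 5, (24) and the Cauchy–Schwarz inequality, for $\operatorname{err}(p)\le1$,

$$\limsup_N\mathbb E\,|r\hat{\mathbf C}_N-\mathbf Y_p|\le C\operatorname{err}(p)^{1/2}.\tag{27}$$

The same holds for the cross-fitted matrices, and $C$ does not depend on the nuggets.

Apply this first to the *reference problem*

$$\mathcal X=(-\tfrac12,\tfrac12)^P,\qquad\rho=\delta=1,\qquad f(x)=\mathbb 1_{[0\le x_1\le1/4]}\,\chi(x_2,\dots,x_P),$$

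where $\chi\in C_c^\infty((-\frac14,\frac14)^{P-1})$ and $\int\chi^2=\frac12$. Here $\mathbf Y_p=\operatorname{diag}(a_p(\theta),b_p(\theta),\dots,b_p(\theta))$, and the cross-fitted limit is $c_p(\theta)\mathbf e_1\mathbf e_1^\top$. Comparing (27) for two triples shows that $a_p$, $b_p$ and $c_p$ are uniformly Cauchy on $[0,\infty]$ as $\operatorname{err}(p)\to0$. Define $a$, $b$ and $c$ to be their limits.

For a general problem, (26) and this uniform convergence show that $\mathbf Y_p$ tends to the right side of (3) as $\operatorname{err}(p)\to0$. So (27) proves (3), and (4) follows in the same way.

In the reference problem, with $u=S_rF$, we obtain

$$a(\theta)=\lim r^{P-1}\mathbb E\|\partial_1u\|^2,\qquad b(\theta)=\lim r^{P-1}\mathbb E\|\partial_2u\|^2,\qquad c(\theta)=\lim r^{P-1}\|\partial_1\mathbb Eu\|^2,\tag{28}$$

where the norms are those of $L^2(\Omega)$. In particular, the three functions are nonnegative.

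To prove continuity, let $\theta^{(j)}\to\theta$ with each $\theta^{(j)}$ finite. Choose an increasing sequence $N_j$ such that, at $N=N_j$ and $\theta_N=\theta^{(j)}$, we have $r\le1/j$ and the three quantities in (28) are within $1/j$ of their limits. Set $\theta_N=\theta^{(j)}$ for $N_j\le N<N_{j+1}$. Then $r_N\to0$ and $\theta_N\to\theta$. Applying (28) to this sequence gives $(a,b,c)(\theta^{(j)})\to(a,b,c)(\theta)$. ∎

## F Proof of Theorem 2

**The values at infinity.** The measure $V^{\infty,1}$ is deterministic, so the two matrices in (25) coincide. Hence $b(\infty)=0$ and $a(\infty)=c(\infty)$.

In this case $S^V$ is convolution with a rapidly decaying kernel whose Fourier transform is $(1+(\epsilon^2+|\xi|^2)^m)^{-1}$. Let $\bar\psi(z_1)$ be the marginal of $\psi$. Then $\partial_1G_{\mathbf e_1}=\bar\psi$. The marginal of $\partial_1\Psi_1$ is also $\bar\psi$, because $\operatorname{div}\Psi=\psi$. Plancherel's theorem in $z_1$ gives

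$$a_p(\infty)=\frac1{2\pi}\int_{\mathbb R}\frac{\big(\hat\phi(\eta s\mathbf e_1)-\hat\phi(Ls\mathbf e_1)\big)^2}{\big(1+(\epsilon^2+s^2)^m\big)^2}\,ds\ \longrightarrow\ \frac1{2\pi}\int_{\mathbb R}\frac{ds}{(1+|s|^{2m})^2}=\frac{2m-1}{4m^2\sin(\pi/(2m))}.$$

For the rest of the proof we work in the reference problem, with $u=S_rF$.

**Positivity of $c$.** Jensen's inequality and (28) give $a\ge c$. Fix $T>0$. For small $r$, the squared $L^2$ norm of $F(\cdot+T\mathbf e_1)-F$ on $\Omega\cap(\Omega-T\mathbf e_1)$ is $Tr^{1-P}$. Therefore

$$(Tr^{1-P})^{1/2}\le2\|\mathbb Eu-F\|_{L^2(\Omega)}+T\|\partial_1\mathbb Eu\|_{L^2(\Omega)}.$$

By (20) and (28), $\sqrt T\le C+T\sqrt{c(\theta)}$. Taking $T>C^2$ shows that $c(\theta)>0$.

**Positivity of $b$ for $\theta<\infty$.** Write $\mathsf A=(r^2-\Delta)^m$. By (5), $\mathsf Au$ annihilates every test function that vanishes on the design. We find a test function on which $\mathsf Au$ is large, and then replace it by a tangential derivative with the same values on the design.

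*Step 1: the exterior is negligible.* By (17),

$$\mathbb E\|u\|_{H^1(\mathbb R^P)}^2\le Cr^{-2m}\,\mathbb E\mathcal A_r(u)\le Cr^{-2m}\|F\|^2_{H^{1/4}}\le Cr^{-2m-P}.$$

Let $v$ be smooth, possibly random, and supported in $r^{-1}[-\frac13,\frac13]^P$. The kernel bound of Section B and Young's inequality give $\|\mathsf Av\|_{L^2(\Omega^c)}\le Cr^{2m}\|v\|_{L^2}$. If $\mathbb E\|v\|_{L^2}^2=O(r^{1-P})$, it follows that

$$\mathbb E\int_{\Omega^c}(|u|+|\nabla u|)\,|\mathsf Av|=O(r^{m+1/2-P})=o(r^{1-P}).\tag{29}$$

*Step 2: a test function.* Fix a nonzero even $h\in C_c^\infty(\mathbb R)$ with $\hat h\ge0$. For $T\ge1$, put

$$\zeta(z)=h'(z_1/T)\,\chi(rz_2,\dots,rz_P).$$

Apply Plancherel's theorem and the bound $(r^2+|\xi|^2)^m\ge|\xi_1|^{2m}$. For $r\le1/T$ this gives

$$|\langle F,\mathsf A\zeta\rangle|\ge\frac{r^{1-P}T^2}{4\pi}\int|s|^{2m}\Big(1-\cos\frac s{4r}\Big)\hat h(Ts)\,ds,\qquad\|\mathsf A\zeta\|_{L^2}^2\le CT^{1-4m}r^{1-P}.$$

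The contribution of the cosine to the integral vanishes as $r\to0$, by the Riemann–Lebesgue lemma. We bound $\langle u-F,\mathsf A\zeta\rangle$ by (20) on $\Omega$, and by (29) on $\Omega^c$, where $F=0$. The result is

$$\liminf_Nr^{P-1}\,\mathbb E|\langle u,\mathsf A\zeta\rangle|\ge\kappa T^{1-2m}-CT^{1/2-2m}.\tag{30}$$

Fix $T$ so large that the right side is positive.

*Step 3: a tangential derivative.* Take a smooth partition of unity $(\chi_Q)$, invariant under integer translations and subordinate to the cubes $Q=y+(-1,1)^P$, $y\in\mathbb Z^P$. Suppose that $Q$ contains $j_Q$ design points. Then the projection of $Q$ on the second axis contains an interval of length $1/(j_Q+1)$ that is free of their second coordinates. Let $\Theta_Q$ be a smooth step that rises from 0 to 1 inside this interval, with $i$th derivative $O((1+j_Q)^i)$. Define

$$v_Q(z)=\int_{-\infty}^{z_2}(\chi_Q\zeta)(z_1,s,z_3,\dots)\,ds-\Theta_Q(z_2)\int_{-\infty}^\infty(\chi_Q\zeta)(z_1,s,z_3,\dots)\,ds .$$

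Then $v_Q\in C_c^\infty(Q)$, and $\partial_2v_Q=\chi_Q\zeta$ at every design point. Moreover $\|v_Q\|_{C^{2M}}\le C(1+j_Q)^{2M}$.

At most $C_Tr^{1-P}$ cubes meet the support of $\zeta$. Since $\theta<\infty$, the number $n$ is bounded, so each moment of $j_Q$ is bounded uniformly in $Q$ and $N$. Hence $v=\sum_Qv_Q$ satisfies $\mathbb E\|v\|_{H^{2M}}^2\le C_{T,\theta}\,r^{1-P}$ for large $N$.

The function $\zeta-\partial_2v$ vanishes on the design, so

$$\langle u,\mathsf A\zeta\rangle=\langle u,\mathsf A\partial_2v\rangle=-\langle\partial_2u,\mathsf Av\rangle .$$

By the Cauchy–Schwarz inequality on $\Omega$, (28) and (29), the left side of (30) is at most $C_{T,\theta}\sqrt{b(\theta)}$. Hence $b(\theta)>0$. ∎

## G Proofs of the Corollaries

**Corollary 1.** For constant $\rho$, the limit in (3) is

$$\lambda\{(a-b)\mathbf B+b\,(\operatorname{tr}\mathbf B)\,\mathbf I\},$$

with $a$ and $b$ evaluated at the constant $\vartheta$. Its trace is $\lambda(a+(P-1)b)\operatorname{tr}\mathbf B>0$, and dividing by it gives the stated formula. The limit dominates $\lambda\min(a,b)(\operatorname{tr}\mathbf B)\mathbf I$, so it is positive definite when $\theta<\infty$.

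If $\theta_N\to\infty$, then $s=0$ by Theorem 2. Otherwise $\theta_N$ has a finite limit along a subsequence. Theorem 1 applies along that subsequence, since the other nuggets may be redefined. There $s>0$, and the normalized limit differs from $\mathbf B/\operatorname{tr}\mathbf B$ because $\mathbf B$ is not a multiple of $\mathbf I$. ∎

**Corollaries 2 and 3.** Apply Theorem 1 in the coordinates $y=\Lambda^{-1}x$. Both densities are multiplied by $\det\Lambda$. The normal becomes $\Lambda\nu/|\Lambda\nu|$, surface measure is multiplied by $|\Lambda\nu|/\det\Lambda$, and $\nabla_x=\Lambda^{-1}\nabla_y$. With $\lambda$ and $\vartheta$ computed from $\rho\det\Lambda$, we obtain

$$r_N\hat{\mathbf C}_N\to\int_{J_f}[f]^2\lambda\Big\{\big(a(\vartheta)-b(\vartheta)\big)\frac{\nu\nu^\top}{|\Lambda\nu|}+b(\vartheta)\,|\Lambda\nu|\,\Lambda^{-2}\Big\}\delta\,d\mathcal H^{P-1},$$

$$r_N\hat{\mathbf C}^\times_N\to\int_{J_f}[f]^2\lambda\,c(\vartheta)\,\frac{\nu\nu^\top}{|\Lambda\nu|}\,\delta\,d\mathcal H^{P-1}.$$

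The second integrand is that of $\mathbf B_{f,\mu}$ times a strictly positive factor. The two matrices therefore have the same null space, and hence the same range. The factor is constant when $\rho$ is constant and $\Lambda=\mathbf I$. This proves Corollary 2.

In Corollary 3 we have $\nu=\mathbf u$. The cross-fitted limit is then a positive multiple of $\mathbf u\mathbf u^\top$, which gives the last claim. The other limit has the form $\alpha_1\mathbf u\mathbf u^\top+\alpha_2\Lambda^{-2}$, with $\alpha_2>0$ by Theorem 2. Since $\mathbf u$ is not an eigenvector of $\Lambda^{-2}$, it is not an eigenvector of this limit. The set of pairs consisting of a matrix and one of its unit eigenvectors is closed. So no matrix close enough to the limit has a unit eigenvector close to $\pm\mathbf u$, which proves the first claim. ∎
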